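\documentclass[11pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathrsfs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbf{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sJ}{\mathscr{J}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Purity of spin glass models without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen \cite{Chen} showed that a vector spin glass with self-overlap correction and convex covariance function is pure: its limit free energy is differentiable in every single-spin field, so every conventional order parameter converges to a constant. We ask what remains of this without convexity. A covariance function gives pure models at all temperatures and for all finitely supported spin laws only if it is convex on the positive semi-definite cone. Nevertheless, multi-species models with $\pm1$ spins and rational species proportions are pure for every covariance function, temperature and choice of external fields. Their limit free energy is continuously differentiable in the temperature and the fields, and their susceptibility is at most $4/(2-\log 2)$. We deduce this from a new variational formula for these models, in which the magnetization does not appear. The formula also shows that the free energy is the least value of the Parisi functional among solutions of the self-consistency equation.
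\end{abstract}

\maketitle

\section{Introduction}

Besides the overlap between replicas, a spin glass can have \emph{conventional} order parameters, such as the magnetization, which describe a single replica. Baldwin and Swingle \cite{BS} proposed a rule for optimizing over both kinds of parameters, and Chen \cite{Chen} proved it for vector spin glasses with a convex covariance function $\xi$. His proof rests on the observation that the model with self-overlap correction is ``pure''. Its limit free energy is differentiable in every single-spin field, so the disorder alone never produces a jump in a conventional order parameter.

Baldwin and Swingle regard the convexity of $\xi$ as a technical assumption. Chen disagrees \cite[Remark~1.6]{Chen}, on the grounds that non-convex models might have no variational formula at all. Such a formula has since been found \cite{BM,BCHIM}. It is obtained by fixing the conventional order, and its outermost operation is a maximum over the empirical law of the spins. Nothing in its form prevents that maximum from being attained twice. This leads to our question: \emph{is a non-convex spin glass still pure?}

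In general the answer is no, and convexity is exactly the condition for purity to hold regardless of the temperature and the spin law. For the most studied non-convex models, however, the answer is yes. These are the multi-species models with $\pm1$ spins in external fields, among them the bipartite Sherrington--Kirkpatrick model.

The reason is a convexity that appears in logarithmic coordinates. The usual saddle-point functional of these models involves an overlap path $p$ and a path $q$ of variances of the cavity fields. The function $\xi$ need not be convex in $p$, but it is always convex in $\log p$. In an external field the one-spin free energy need not be concave in $q$, but we prove that it is always concave in $\log q$. The two paths interact only through their product $\theta=pq$. Taking $\theta$ as the replica order parameter, we write the free energy as an infimum of functions that are uniformly semi-concave in the fields, which is the structure behind purity in the convex case.

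\subsection{Setting}

Let $P_1$ be a compactly supported probability measure on $\R^D$. A configuration is a matrix $\sigma\in\R^{D\times N}$, whose columns $\sigma_1,\dots,\sigma_N$ are independent with law $P_1$ under $P_N$. We call $\xi:\R^{D\times D}\to\R$ a \emph{covariance function} if it is an everywhere absolutely convergent power series with $\xi(0)=0$ and, for each $N$, there is a centered Gaussian process with
\[
\E H_N(\sigma)H_N(\sigma')=N\xi\Big(\frac{\sigma\sigma'^\intercal}{N}\Big),\qquad \sigma,\sigma'\in\R^{D\times N}.
\]
For a bounded measurable $h:\R^D\to\R^d$, the associated conventional order parameter is $m_N=\frac1N\sum_i h(\sigma_i)$. For a locally Lipschitz $G:\R^d\to\R$, set
\begin{equation}\label{e.FG}
F_N^G=\frac1N\E\log\int\exp\Big(H_N(\sigma)-\frac N2\xi\Big(\frac{\sigma\sigma^\intercal}{N}\Big)+NG(m_N)\Big)\dd P_N(\sigma).
\end{equation}
We write $\la\cdot\ra$ for the Gibbs measure with $G=0$, and $F^h(x)$ for the limit of \eqref{e.FG} with $G(m)=x\cdot m$. This limit exists by \cite{Ho,BCHIM}, and it is convex and Lipschitz in $x$.

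We say that the model $(\xi,P_1)$ is \emph{pure} if $F^h$ is differentiable at $0$ for every $h$. Equivalently, every $m_N$ converges exponentially fast to a constant under $\E\la\cdot\ra$ (Lemma~\ref{l.exp}).

The \emph{multi-species Ising model} with fields $x\in\R^D$ is the following special case.
\begin{enumerate}[label={\rm (I\arabic*)}]
\item\label{i.P} $P_1$ is the measure $P_1^x$ on $\{-1,1\}^D$ with weights proportional to $e^{x\cdot\tau}$.
\item\label{i.xi} $\xi(a)$ is a power series in $a_{11},\dots,a_{DD}$ with nonnegative coefficients.
\end{enumerate}
Each row of $\sigma$ is then a species, and we regard $\xi$ as a function on $\R^D$. The bipartite model corresponds to $\xi(a)=a_{11}a_{22}$. The self-overlap correction is the constant $-\frac N2\xi(1,\dots,1)$, so it does not affect the Gibbs measure.

Under \ref{i.xi}, we write $F(x)$ for $F^h(x)$ with $P_1=P_1^0$ and $h(\tau)=\tau$. We write $F_\beta(x)$ for the same quantity with $\xi$ replaced by $\beta^2\xi$.

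\subsection{Main results}

Let $\Pi$ be the set of left-continuous nondecreasing paths $[0,1]\to[0,\infty)$, identified when they agree almost everywhere. Let $\Pi_+\subseteq\Pi$ consist of the paths that take finitely many values, all positive. For $q\in\Pi$ and $y\in\R$, let $\Psi(q,y)$ be the free energy of one Ising spin in the field $y$ and a cascade field with covariance $q$, and let $\rho(q,y)\in\Pi$ be the overlap path of that spin. Both are recalled in Section~\ref{s.functional}.

For $p,q\in\Pi^D$ and $x\in\R^D$, set
\[
\sJ(p,q,x)=\sum_{k=1}^D\Psi(q_k,x_k)+\frac12\int_0^1\big(p(u)\cdot q(u)-\xi(p(u))\big)\dd u .
\]
The Parisi functional is $\sP(p,x)=\sJ(p,\nabla\xi(p),x)$. We call $p\in\Pi^D$ \emph{self-consistent at $x$} if
\begin{equation}\label{e.sc}
p_k=\rho\big(\partial_k\xi(p),x_k\big),\qquad 1\le k\le D.
\end{equation}
For $\theta\in\Pi_+^D$, we introduce
\begin{equation}\label{e.R}
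\sR(\theta,x)=\sup\big\{\sJ(p,q,x):\ p,q\in\Pi_+^D,\ p_kq_k=\theta_k\text{ for all }k\big\}.
\end{equation}
By monotonicity, $p_k$ and $q_k$ are constant wherever $\theta_k$ is, so this problem is finite-dimensional. We will see that it is a concave maximization in the variable $\log q$.

\begin{theorem}\label{t.formula}
Under \ref{i.xi}, for every $x\in\R^D$,
\[
F(x)=\inf_{\theta\in\Pi_+^D}\sR(\theta,x)=\min\big\{\sP(p,x):\ p\text{ is self-consistent at }x\big\}.
\]
\end{theorem}

Throughout, we use the constants
\[
\kappa=\frac12+\frac{\log2}{4}<1,\qquad K=\frac1{1-\kappa}=\frac{4}{2-\log 2}<3.07 .
\]

\begin{theorem}\label{t.pure}
Assume \ref{i.xi}.
\begin{enumerate}[label={\rm(\arabic*)}]
\item The function $F_\beta(x)-\frac K2|x|^2$ is jointly concave in $(\log\beta,x)$. Consequently $F_\beta(x)$ is continuously differentiable in $(\beta,x)\in(0,\infty)\times\R^D$, and $\nabla_xF_\beta$ is $K$-Lipschitz in $x$.
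\item For every $x\in\R^D$, the model $(\xi,P_1^x)$ is pure. For every $h$, the limit of $m_N$ is the average of $h$ under the product measure on $\{-1,1\}^D$ with mean $\nabla F(x)$.
\end{enumerate}
\end{theorem}

Thus these models have neither a latent heat nor a jump in magnetization. The bound $K$ on the susceptibility depends on none of $\xi$, $\beta$, $x$ and $D$. We do not claim that it is optimal.

The max-min formula of \cite[Theorem~1.1]{Chen} now holds for the magnetizations without convexity, with $\sR$ in place of $\sP$.

\begin{corollary}\label{c.maxmin}
Assume \ref{i.xi}, and let $P_1=P_1^0$ and $h(\tau)=\tau$. For every locally Lipschitz $G$,
\[
\lim_{N\to\infty}F_N^G=\sup_{m\in\R^D}\inf_{\theta\in\Pi_+^D}\inf_{x\in\R^D}\big\{\sR(\theta,x)-m\cdot x+G(m)\big\}.
\]
\end{corollary}

The next two results show that Theorem~\ref{t.pure} is special to multi-species Ising models. Let $\Sym_+^D$ be the cone of positive semi-definite $D\times D$ matrices.

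\begin{theorem}\label{t.iff}
A covariance function $\xi$ is convex on $\Sym_+^D$ if and only if $(\beta^2\xi,P_1)$ is pure for every $\beta>0$ and every finitely supported $P_1$.
\end{theorem}

That convexity implies purity is Chen's result; we prove the converse. A multi-species Ising model has three features: its entries are $\pm1$, its covariance depends only on the diagonal, and $P_1$ is a product measure. Each example below keeps two of them.

\begin{proposition}\label{p.examples}
There are models $(\beta^2\xi,P_1)$ that are not pure in each of the following classes:
\begin{enumerate}[label={\rm(\alph*)}]
\item $\xi(a)=a_{11}a_{22}$ and $P_1$ is a product measure on $\{s,t\}^2$, for any given reals $s,t$ with $|s|\ne|t|$;
\item $\xi(a)=\det a$ and $P_1$ is uniform on $\{-1,1\}^2$;
\item $\xi$ is quadratic and satisfies \ref{i.xi}, and $P_1$ is uniform on a subset of $\{-1,1\}^D$.
\end{enumerate}
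\end{proposition}

In (c) the self-overlap correction is constant, so the constancy of this term does not explain Theorem~\ref{t.pure}.

Section~\ref{s.proofs} treats the Ising model. Theorem~\ref{t.iff} and Proposition~\ref{p.examples} are proved in Section~\ref{s.impure}.

\begin{remark}
Chen and Mourrat \cite{CM} showed that the limit free energy equals $\sP(p,x)$ for some self-consistent $p$, and asked how the relevant one is selected. For Ising spins, Theorem~\ref{t.formula} says to take the least value. In particular, the replica-symmetric bound $F(x)\le\sP(r,x)$ holds at every solution $r\in[0,1]^D$ of $r_k=\E\tanh^2(x_k+\sqrt{\partial_k\xi(r)}\,Z)$, where $Z$ is a standard Gaussian.
\end{remark}

\begin{remark}
Species with rational proportions $\lambda_s=d_s/D$ are covered by grouping $d_s$ rows together. One gives these rows a common field $x_s$ and lets $\xi$ depend only on the sum of their overlaps. The free energy per spin is then $F_\beta/D$, and it becomes concave after subtracting $\frac K2\sum_s\lambda_sx_s^2$.
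\end{remark}

\subsection{Related works}

Purity for convex $\xi$ is \cite[Lemma~2.2 and Proposition~A.1]{Chen}. It comes from the fact that a convex infimum of uniformly smooth functions is differentiable, an argument used for the Parisi formula in \cite{Pan}. We use the same principle once Theorem~\ref{t.formula} is available.

For non-convex $\xi$, a replica-symmetric min-max formula for the bipartite model was proposed in \cite{BGG}. Mourrat \cite[Section~6]{Mou} argued that no arrangement of infima and suprema over $p$ and $q$ in front of $\sJ$ gives the free energy in general. Theorem~\ref{t.formula} is consistent with this, since it optimizes over the product $pq$ and over its level sets.

At $x=0$, Chen, Issa and Mourrat \cite{CIM} identified the limit using the concavity of $\Psi(\cdot,0)$; see also \cite{HoPDE}, and \cite{CMsph} for spherical spins. In that case the second expression in Theorem~\ref{t.formula} follows from their formula and \cite{CM}. The concavity of $\Psi(\cdot,y)$ fails for large $|y|$. Boursier and Mourrat \cite{BM} restored it by fixing the magnetization, and so found the free energy for all $x$. Boursier, Chen, Ho, Issa and Mourrat \cite{BCHIM} extended this to all spin laws. These two papers are the closest to ours, and we use their results as inputs. To our knowledge, it was not known whether the optimal magnetization in their formula is unique. It is by Theorem~\ref{t.pure}, because every optimizer is a subgradient of $F$.

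The convexity of $\xi$ in logarithmic coordinates is the basic fact of geometric programming \cite{DPZ}. The related inequality of arithmetic and geometric means was applied to multi-species models in \cite{BatesSohn}. The main new step here is the matching concavity of $\Psi$, Proposition~\ref{p.concave}.

\section{Proofs for the Ising model}\label{s.proofs}

We assume \ref{i.xi} in this section. Integrals of paths are over $[0,1]$.

\subsection{The one-spin functional}\label{s.functional}

Let $\mathfrak R$ be the Ruelle probability cascade whose overlap $\alpha\wedge\alpha'$ is uniform on $[0,1]$. For $q\in\Pi$, let $w^q$ be the centered Gaussian process with covariance $q(\alpha\wedge\alpha')$, and set
\[
\Psi(q,y)=\E\log\int\cosh\big(y+w^q(\alpha)\big)\dd\mathfrak R(\alpha)-\frac{q(1)}2 .
\]
The function $\Psi(\cdot,y)$ is Lipschitz in $L^1$, uniformly in $y$, and differentiable. We denote its derivative by $-\frac12\rho(q,y)$. The path $\rho(q,y)$ belongs to $\Pi$, takes values in $[0,1]$, and is continuous in $q$ for the $L^2$ norm. See \cite[Sections~3 and~5]{CM} for these facts.

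For step paths we use the standard description through the Parisi PDE \cite{AC,JT}. Let
\[
0=\zeta_0<\zeta_1<\dots<\zeta_{n+1}=1,\qquad w_j=\zeta_{j+1}-\zeta_j,
\]
and suppose that $q$ equals $q_j$ on $(\zeta_j,\zeta_{j+1}]$ for $0\le j\le n$. Put $q_{-1}=0$, $T=q_n$, and $\zeta(t)=\zeta_j$ for $t\in[q_{j-1},q_j)$. Let $\Phi$ solve
\[
\partial_t\Phi+\tfrac12\big(\partial_y^2\Phi+\zeta(t)(\partial_y\Phi)^2\big)=0,\qquad\Phi(T,y)=\log\cosh y .
\]
Equivalently,
\begin{equation}\label{e.rec}
\Phi(q_{j-1},y)=\zeta_j^{-1}\log\E\exp\Big(\zeta_j\Phi\big(q_j,y+\sqrt{q_j-q_{j-1}}\,Z\big)\Big),
\end{equation}
read as a plain expectation when $j=0$. Then $\Psi(q,y)=\Phi(0,y)-T/2$. We have $|\partial_y\Phi|<1$ and $\partial_y^2\Phi>0$, and all spatial derivatives of positive order are bounded.

Let $W$ be a Brownian motion, and let $\dd X_t=\zeta(t)\partial_y\Phi(t,X_t)\dd t+\dd W_t$ with $X_0=y$. Set
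\[
M_t=\partial_y\Phi(t,X_t),\qquad\Gamma_t=\partial_y^2\Phi(t,X_t),\qquad Y_t=1-M_t^2 .
\]
It\^o's formula gives
\begin{equation}\label{e.ito}
\dd M_t=\Gamma_t\,\dd W_t,\qquad \dd\Gamma_t=-\zeta(t)\Gamma_t^2\,\dd t+\partial_y^3\Phi(t,X_t)\dd W_t,\qquad\Gamma_T=Y_T .
\end{equation}
On $(\zeta_j,\zeta_{j+1}]$, the path $\rho(q,y)$ equals
\begin{equation}\label{e.rho}
\rho_j=\E M_{q_j}^2,\qquad\text{so that}\quad\partial_{q_j}\Psi=-\tfrac12w_j\rho_j .
\end{equation}
For a fixed partition, $\Psi$ is $C^1$ in $(q_0,\dots,q_n,y)$ on $\{0<q_0\le\dots\le q_n\}\times\R$, and smooth in the interior of this set.

\subsection{Preliminaries}

We quote two results. Their sources use the opposite sign for the free energy. Our normalization corresponds to $t=\frac12$ there, and our path $q$ is twice theirs. For $m\in[-1,1]$, let
\begin{equation}\label{e.phi}
\varphi(q,m)=\inf_{y\in\R}\{\Psi(q,y)-my\}.
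\end{equation}

\begin{theorem}[{\cite{BM}; \cite[Theorems~1.1 and~2.4]{BCHIM}}]\label{t.hopf}
For each $m\in[-1,1]$, the function $\varphi(\cdot,m)$ is concave on $\Pi$. Moreover,
\[
F(x)=\sup_{m\in[-1,1]^D}\inf_{p\in\Pi^D}\sup_{q\in\Pi^D}\Big\{x\cdot m+\sum_{k=1}^D\varphi(q_k,m_k)+\frac12\int\big(p\cdot q-\xi(p)\big)\Big\}.
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem~1.2]{CM}}]\label{t.crit}
For every $x\in\R^D$, there is $p\in\Pi^D$, self-consistent at $x$, such that $F(x)=\sP(p,x)$.
\end{theorem}

The statement in \cite{CM} assumes that the enriched free energy converges, which holds by \cite[Theorem~1.1]{BCHIM}. It concerns matrix-valued paths. Under \ref{i.xi}, the matrix $\nabla\xi$ is diagonal. Under \ref{i.P}, the one-spin functional at a diagonal path is the sum of the $D$ scalar functionals. Theorem~\ref{t.crit} is therefore obtained by keeping the diagonal entries of the matrix path.

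\subsection{Concavity in logarithmic coordinates}

In the next two lemmas, $q$ is a step path with $0<q_0<\dots<q_n$, and $\chi=\partial_y^2\Psi(q,y)$. Each $X_{q_j}$ has a density, so $0<\rho_j<1$.

The first lemma uses that an Ising spin has entropy at most $\log2$. Its last step is in the spirit of the relation between mutual information and mean-square error \cite{GSV}.

\begin{lemma}\label{l.entropy}
We have $\chi=\sum_jw_j(1-\rho_j)\in(0,1]$, and $\E\Gamma_t\le\chi$ for all $t\in[0,T]$. Moreover,
\begin{equation}\label{e.entropy}
\sum_{j=0}^nw_j(1-\rho_j)\int_0^{q_j}\zeta(t)\dd t\le\frac{\log2}2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{e.ito}, $\frac{\dd}{\dd t}\E Y_t=-\E\Gamma_t^2$ and $\frac{\dd}{\dd t}\E\Gamma_t=\zeta(t)\frac{\dd}{\dd t}\E Y_t$. In particular $\E\Gamma_t\le\Gamma_0=\chi$. We integrate by parts from $t$ to $T$ and use $\Gamma_T=Y_T$ to get
\begin{equation}\label{e.Gamma}
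\E\big[\Gamma_t-\zeta(t)Y_t\big]=\sum_{j:\,q_j>t}w_j(1-\rho_j),\qquad 0\le t<T .
\end{equation}
Taking $t=0$ gives the formula for $\chi$.

By \eqref{e.Gamma} and the inequality $(\Gamma_t-2\zeta(t)Y_t)^2\ge0$, the left side of \eqref{e.entropy} equals
\[
\E\int_0^T\zeta(t)\big(\Gamma_t-\zeta(t)Y_t\big)\dd t\le\frac14\,\E\int_0^T\frac{\Gamma_t^2}{Y_t}\dd t .
\]
The function $I(m)=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m)$ takes values in $[0,\log 2]$ and satisfies $I''(m)=(1-m^2)^{-1}$. Apply It\^o's formula to $I(M_t)$, stopped when $|M_t|$ reaches $1-\eps$, and let $\eps\to0$. This gives $\frac12\E\int_0^T\Gamma_t^2Y_t^{-1}\dd t\le\log2$, and \eqref{e.entropy} follows.
\end{proof}

Next, we bound the response of the overlap to the external field.

\begin{lemma}\label{l.response}
We have
\[
\sum_{j=0}^nw_j\frac{q_j}{\rho_j}(\partial_y\rho_j)^2\le2\kappa\chi .
\]
\end{lemma}

\begin{proof}
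Fix $j$. By Girsanov's theorem, the transition density of $X$ from $z$ at time $q_{i-1}$ to $z'$ at time $q_i$ is the Gaussian one multiplied by $\exp(\zeta_i(\Phi(q_i,z')-\Phi(q_{i-1},z)))$. Since $\zeta_0=0$, the vector $(X_{q_0},\dots,X_{q_j})$ has density proportional to $e^{-V}$, with a constant that does not depend on $y$, where
\[
V(z_{-1},z_0,\dots,z_j)=\sum_{i=0}^j\frac{(z_i-z_{i-1})^2}{2(q_i-q_{i-1})}+\sum_{i=0}^{j-1}w_i\Phi(q_i,z_i)-\zeta_j\Phi(q_j,z_j),\qquad z_{-1}=y .
\]
Put $c_i=1-q_i/q_j$, so that $c_{-1}=1$ and $c_j=0$. Let $f_y$ be the density of the shifted vector $(X_{q_i}-c_iy)_{0\le i\le j}$. Up to the same constant,
\[
f_y(z_0,\dots,z_j)=\exp\big(-V(y,z_0+c_0y,\dots,z_j+c_jy)\big).
\]
We may differentiate integrals against $f_y$ in $y$, because $\Phi$ has bounded first and second spatial derivatives. The Fisher information of this family is
\begin{align*}
\mathcal I_j&=\int(\partial_y\log f_y)^2f_y=-\int(\partial_y^2\log f_y)f_y\\
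&=\sum_{i=0}^j\frac{(c_i-c_{i-1})^2}{q_i-q_{i-1}}+\sum_{i<j}w_ic_i^2\,\E\Gamma_{q_i}
=\frac1{q_j}+\sum_{i<j}w_ic_i^2\,\E\Gamma_{q_i}.
\end{align*}
Since $q_jc_i^2\le q_j-q_i$ and $\E\Gamma_{q_i}\le\chi$,
\[
q_j\mathcal I_j\le1+\chi\sum_{i<j}w_i(q_j-q_i)=1+\chi\int_0^{q_j}\zeta(t)\dd t .
\]

Because $c_j=0$, the variable $M_{q_j}^2$ is a function of the last coordinate of the shifted vector, and this function does not depend on $y$. It lies in $[0,1]$ and has mean $\rho_j$, so its variance is at most $\rho_j(1-\rho_j)$. The Cram\'er--Rao inequality gives $(\partial_y\rho_j)^2\le\rho_j(1-\rho_j)\mathcal I_j$. Summing over $j$ and using Lemma~\ref{l.entropy},
\[
\sum_jw_j\frac{q_j}{\rho_j}(\partial_y\rho_j)^2\le\sum_jw_j(1-\rho_j)\Big(1+\chi\int_0^{q_j}\zeta(t)\dd t\Big)\le\chi\Big(1+\frac{\log2}2\Big)=2\kappa\chi .\qedhere
\]
\end{proof}

\begin{proposition}\label{p.concave}
The function
\[
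(v,y)\mapsto\Psi(e^v,y)-\frac K2y^2
\]
is jointly concave, where $v$ ranges over nondecreasing real step functions on $[0,1]$ and $y\in\R$.
\end{proposition}

\begin{proof}
Two step functions have a common partition, so we fix the partition. By continuity, it suffices to bound the Hessian at points where $q=e^v$ satisfies $q_0<\dots<q_n$. Take a direction $(c,b)\in\R^{n+1}\times\R$, put $a_j=q_jc_j$, and define
\[
A=\sum_ja_j\,\partial_{q_j}\partial_y\Psi=-\frac12\sum_jw_jq_jc_j\,\partial_y\rho_j,\qquad
B=\frac12\sum_jw_jq_j\rho_jc_j^2 .
\]
By the chain rule and \eqref{e.rho},
\begin{equation}\label{e.hess}
\frac{\dd^2}{\dd\eps^2}\Big|_{\eps=0}\Psi(e^{v+\eps c},y+\eps b)=a\cdot(\nabla_q^2\Psi)a+2Ab+\chi b^2-B .
\end{equation}

Let $m=\partial_y\Psi(q,y)$, so that $y$ is the minimizer in \eqref{e.phi}. Since $\chi>0$, the implicit function theorem gives
\[
a\cdot\big(\nabla_q^2\varphi(q,m)\big)a=a\cdot(\nabla_q^2\Psi)a-A^2/\chi .
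\]
This is nonpositive by Theorem~\ref{t.hopf}. Hence \eqref{e.hess} is at most $(A+\chi b)^2/\chi-B$.

The Cauchy--Schwarz inequality and Lemma~\ref{l.response} give $A^2\le\frac14\cdot2B\cdot2\kappa\chi=\kappa\chi B$. Therefore
\[
\frac{(A+\chi b)^2}{\chi}-B\le\frac{A^2}{\kappa\chi}+\frac{\chi b^2}{1-\kappa}-B\le K\chi b^2\le Kb^2 .\qedhere
\]
\end{proof}

We now compare a self-consistent path with an arbitrary pair $(p,q)$. Below, a product of $\theta_k^*$ with a logarithm is read as $0$ wherever $\theta_k^*=0$.

\begin{lemma}\label{l.tangent}
Let $p^*$ be self-consistent at $x$, and set $q^*=\nabla\xi(p^*)$ and $\theta_k^*=p_k^*q_k^*$. For every $\theta\in\Pi_+^D$,
\[
\sR(\theta,x)\le\sP(p^*,x)+\frac12\sum_{k=1}^D\int\Big(\theta_k-\theta_k^*-\theta_k^*\log\frac{\theta_k}{\theta_k^*}\Big).
\]
\end{lemma}

\begin{proof}
Let $p,q\in\Pi_+^D$ satisfy $p_kq_k=\theta_k$. For any $r\in\Pi_+$, Proposition~\ref{p.concave} and \eqref{e.rho} give the tangent inequality
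\[
\Psi(q_k,x_k)\le\Psi(r,x_k)-\frac12\int\rho(r,x_k)\,r\log\frac{q_k}r .
\]
Let $r$ tend uniformly to $q_k^*$. The function $s\mapsto s\log s$ is continuous on $[0,\infty)$, and $\rho(r,x_k)\to p_k^*$ in $L^2$ by \eqref{e.sc}. Hence
\begin{equation}\label{e.tan1}
\Psi(q_k,x_k)\le\Psi(q_k^*,x_k)-\frac12\int\theta_k^*\log\frac{q_k}{q_k^*}.
\end{equation}

By \ref{i.xi}, the function $z\mapsto\xi(e^{z_1},\dots,e^{z_D})$ is a nonnegative combination of exponentials of linear forms, so it is convex. We write its tangent inequality at $z_k=\log(p_k^*(u)+\eps)$ and let $\eps\to0$. This gives, pointwise on $[0,1]$,
\begin{equation}\label{e.tan2}
\xi(p)\ge\xi(p^*)+\sum_k\theta_k^*\log\frac{p_k}{p_k^*}.
\end{equation}
Insert \eqref{e.tan1} and \eqref{e.tan2} into $\sJ(p,q,x)$. The two logarithms add up to $\log(\theta_k/\theta_k^*)$, and $p\cdot q-p^*\cdot q^*=\sum_k(\theta_k-\theta_k^*)$. Taking the supremum over $(p,q)$ completes the proof.
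\end{proof}

The last lemma shows that, at any fixed magnetization, every $\theta$ is the product of a path $q$ and the overlap path that it produces.

\begin{lemma}\label{l.solve}
For every $\theta\in\Pi_+$ and $m\in[-1,1]$, there are $p,q\in\Pi_+$ such that $pq=\theta$ and
\begin{equation}\label{e.solve}
\sup_{q'\in\Pi}\Big\{\varphi(q',m)+\frac12\int pq'\Big\}=\varphi(q,m)+\frac12\int pq .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $|m|=1$. The infimum in \eqref{e.phi} is then the limit as $my\to\infty$. By \eqref{e.rec}, $\varphi(q',m)=-\log2-\frac12\int q'$ for step paths, and hence for all paths. We take $p=1$ and $q=\theta$.

Now let $|m|<1$. For $q\in\Pi_+$, the function $\Psi(q,\cdot)$ is strictly convex, and $\Psi(q,y)-|y|$ is bounded in $y$, locally uniformly in $q$. So \eqref{e.phi} has a unique minimizer $y(q)$. By the envelope theorem, on positive step paths with any fixed partition, $\varphi(\cdot,m)$ is differentiable with derivative $-\frac12\rho(q,y(q))$.

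Choose a partition on whose intervals $\theta$ takes the values $\theta_0\le\dots\le\theta_n$. We maximize
\[
g(v)=\varphi(e^v,m)+\frac12\sum_{j=0}^nw_j\theta_jv_j\qquad\text{over }v_0\le\dots\le v_n .
\]
Let $\gamma=(1+\zeta_n)/2\in(0,1)$. By Jensen's inequality, replacing every $\zeta_j$ by $\gamma$ in \eqref{e.rec} increases $\Phi$. Thus
\[
\varphi(q,m)\le\Psi(q,0)\le\frac1\gamma\log\E e^{\gamma\sqrt{q_n}|Z|}-\frac{q_n}2\le\frac{\log2}\gamma-\frac{1-\gamma}2q_n .
\]
On a superlevel set of $g$, this bounds $v_n$ from above, and then $\theta_0>0$ bounds $v_0$ from below. Hence $g$ has a maximizer $v$. Set $q=e^v$ and $p=\rho(q,y(q))$, so that $\partial_{v_j}g=\frac12w_j(\theta_j-p_jq_j)$.

Let $\{i,\dots,l\}$ be a maximal interval of indices on which $v$ is constant. By \eqref{e.rho}, $p$ is constant there as well. We may slightly decrease $v_i$ alone, or slightly increase $v_l$ alone. Maximality therefore gives
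\[
\theta_i\ge p_iq_i=p_lq_l\ge\theta_l .
\]
Since $\theta$ is nondecreasing, $\theta_j=p_jq_j$ for $i\le j\le l$. Thus $pq=\theta$, and in particular $p\in\Pi_+$.

For a step path $q'$, the concavity of $\varphi(\cdot,m)$, used on a common partition, gives $\varphi(q',m)\le\varphi(q,m)-\frac12\int p(q'-q)$. This extends to all $q'\in\Pi$ by continuity in $L^1$, which proves \eqref{e.solve}.
\end{proof}

\subsection{Proof of main results}

\begin{proof}[Proof of Theorem~\ref{t.formula}]
Fix $\theta\in\Pi_+^D$ and $m\in[-1,1]^D$. Let $(p_k,q_k)$ be given by Lemma~\ref{l.solve} applied to $(\theta_k,m_k)$, and use this $p$ in the infimum of Theorem~\ref{t.hopf}. By \eqref{e.solve}, the quantity inside the supremum over $m$ is at most
\[
\sum_k\big(\varphi(q_k,m_k)+x_km_k\big)+\frac12\int\big(p\cdot q-\xi(p)\big)\le\sJ(p,q,x)\le\sR(\theta,x).
\]
The first inequality comes from taking $y=x_k$ in \eqref{e.phi}. Since $m$ and $\theta$ are arbitrary, $F(x)\le\inf_\theta\sR(\theta,x)$.

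Let $p^*$ be self-consistent at $x$, and let $\theta^*$ be as in Lemma~\ref{l.tangent}. Each $\theta_k^*$ is bounded and nondecreasing. So for $\eps>0$ there is $\theta\in\Pi_+^D$ with $\theta_k^*\le\theta_k\le\theta_k^*+\eps$, and Lemma~\ref{l.tangent} gives $\sR(\theta,x)\le\sP(p^*,x)+D\eps/2$. Hence
\[
F(x)\le\inf_{\theta\in\Pi_+^D}\sR(\theta,x)\le\sP(p^*,x)
\]
for every self-consistent $p^*$. By Theorem~\ref{t.crit}, equality holds for one of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.pure}]
(1) Write $\beta=e^b$ and $q_k=e^{v_k}$. For fixed $\theta$, the constraint in \eqref{e.R} says that $v_k$ and $\log\theta_k-v_k$ are nondecreasing. This defines a nonempty convex set that does not depend on $(b,x)$. By Theorem~\ref{t.formula}, $F_\beta(x)-\frac K2|x|^2$ equals
\[
\inf_\theta\sup_v\Big\{\sum_k\Big(\Psi(e^{v_k},x_k)-\frac K2x_k^2+\frac12\int\theta_k\Big)-\frac12\int e^{2b}\xi\big(\theta_1e^{-v_1},\dots,\theta_De^{-v_D}\big)\Big\}.
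\]
The expression in braces is jointly concave in $(v,b,x)$, by Proposition~\ref{p.concave} and \ref{i.xi}. Its supremum over $v$ is finite, since $\Psi(q,y)\le\log\cosh y$ and the last integral is nonnegative. This supremum is therefore concave in $(b,x)$, and so is the infimum over $\theta$.

On the other hand, $F_\beta(x)+\frac{\beta^2}2\xi(1,\dots,1)$ is convex in $(\beta,x)$, as a limit of averaged log-partition functions. So $F_\beta(x)$ is locally both semi-convex and semi-concave, and hence $C^1$. Finally, $F_\beta$ and $\frac K2|x|^2-F_\beta$ are both convex in $x$, which implies that $\nabla_xF_\beta$ is $K$-Lipschitz.

(2) Let $\bar m_N=\frac1N\sum_i\sigma_i$. By (1) and Lemma~\ref{l.exp}, $\bar m_N$ converges exponentially fast to $\nabla F(x)$ in the model $(\xi,P_1^x)$.

By \ref{i.P} and \ref{i.xi}, the law of $\sigma$ under $\E\la\cdot\ra$ is invariant under permuting each row separately. Given $\bar m_N=m$, this law is thus uniform on the configurations with row means $m$. Equivalently, it is $\nu_m^{\otimes N}$ conditioned on $\bar m_N=m$, where $\nu_m$ is the product measure on $\{-1,1\}^D$ with mean $m$. The conditioning event has probability at least $(N+1)^{-D}$. Hoeffding's inequality then shows that, for any $h$, the difference $m_N-\int h\,\dd\nu_{\bar m_N}$ converges exponentially fast to $0$. So $m_N$ converges exponentially fast to $\int h\,\dd\nu_{\nabla F(x)}$, and Lemma~\ref{l.exp} gives purity.
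\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.maxmin}]
The proofs of \cite[Lemma~2.5 and Proposition~2.6]{Chen} use the convexity of $\xi$ only to know that $F^h$ exists and is $C^1$. Given these two facts, they show that
\[
\lim_{N\to\infty}F_N^G=\sup_m\inf_x\{F^h(x)-m\cdot x+G(m)\}.
\]
Here $F^h=F$ is $C^1$ by Theorem~\ref{t.pure}. It remains to insert Theorem~\ref{t.formula}.
\end{proof}

\section{Models that are not pure}\label{s.impure}

At low temperature, the self-overlap correction is of order $\beta^2$, while the Hamiltonian contributes only a term of order $\beta$. A failure of convexity of $\xi$ along possible self-overlaps therefore forces a first-order transition. We write $\nu(h)=\int h\,\dd\nu$.

\begin{lemma}\label{l.impure}
Let $P_1$ be uniform on a finite set $\Sigma\subseteq\R^D$, let $h:\Sigma\to\R^d$, and let $\mathcal K$ be the convex hull of $h(\Sigma)$. Suppose that there is $g:\mathcal K\to\R$ such that $\xi(\int\tau\tau^\intercal\dd\nu(\tau))=g(\nu(h))$ for every probability measure $\nu$ on $\Sigma$. Suppose also that there are $m^0,m^1\in\mathcal K$ whose midpoint $m$ lies in the relative interior of $\mathcal K$ and satisfies
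\[
\delta=g(m)-\tfrac12\big(g(m^0)+g(m^1)\big)>0 .
\]
Then, for every large $\beta$, there is $x\in\R^d$ such that the model with covariance function $\beta^2\xi$ and spin law proportional to $e^{x\cdot h}P_1$ is not pure.
\end{lemma}

\begin{proof}
By \cite[Theorems~1.1 and~2.4]{BCHIM}, the function $F^h$ of the model $(\beta^2\xi,P_1)$ satisfies
\begin{equation}\label{e.types}
F^h(x)=\max_\nu\{x\cdot\nu(h)+S(\nu)\}.
\end{equation}
Here $S(\nu)$ is the limit of \eqref{e.FG} with $G=0$, restricted to configurations with a prescribed empirical measure that tends to $\nu$. Keeping a single such configuration gives a lower bound on $S(\nu)$. The expected maximum of at most $|\Sigma|^N$ Gaussian variables gives an upper bound. Thus, with $C$ independent of $\beta$ and $\nu$,
\begin{equation}\label{e.Sbounds}
-\log|\Sigma|\le S(\nu)+\frac{\beta^2}2g(\nu(h))\le C\beta .
\end{equation}

The function $x\mapsto F^h(x)-x\cdot m$ is constant along directions orthogonal to $\mathcal K-m$. It is coercive on the span of $\mathcal K-m$, because $m$ is a relative interior point. So it has a minimizer $x$.

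If the tilted model is pure, then $F^h$ is differentiable at $x$, with gradient $m$. For a maximizer $\nu$ in \eqref{e.types}, the vector $\nu(h)$ is a subgradient of $F^h$ at $x$, so $\nu(h)=m$. Choose $\nu^i$ with $\nu^i(h)=m^i$. Maximality gives $x\cdot m+S(\nu)\ge x\cdot m^i+S(\nu^i)$ for $i=0,1$. Averaging these inequalities and using \eqref{e.Sbounds}, we find $\beta^2\delta/2\le C\beta+\log|\Sigma|$. This fails for large $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.iff}]
If $\xi$ is convex on $\Sym_+^D$, purity follows from \cite[Lemmas~2.1 and~2.2]{Chen}, after rescaling the spins to the unit ball. The remaining hypotheses on $\xi$ made there hold by \cite[Lemma~2.1]{BCHIM}.

Otherwise, by continuity, there are $z^0,z^1\in\Sym_+^D$ with $\xi(\frac{z^0+z^1}2)>\frac12(\xi(z^0)+\xi(z^1))$. By the spectral theorem, $z^i=\int\tau\tau^\intercal\dd\nu^i(\tau)$ for finitely supported probability measures $\nu^i$. Let $\Sigma$ be the union of their supports, and let $h(\tau)\in\R^\Sigma$ be the indicator vector of $\tau$. Then $\mathcal K$ is the simplex of probability measures on $\Sigma$, and $\frac12(\nu^0+\nu^1)$ lies in its relative interior. Lemma~\ref{l.impure} applies with $m^i=\nu^i$.
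\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.examples}]
(a) Take $\Sigma=\{s,t\}^2$ and $h(\tau)=\tau$, so that all tilted laws are products. Since $\tau_k^2=(s+t)\tau_k-st$, we can take $g(m)=\prod_{k=1}^2((s+t)m_k-st)$. This equals $s^2t^2$ at $m^0=(s,t)$ and at $m^1=(t,s)$. At their midpoint it equals $\frac14(s^2+t^2)^2>s^2t^2$. Lemma~\ref{l.impure} applies.

For (b) and (c), we take $\beta=16$ and a function $h$ with values $\pm1$, and we check three properties:
\begin{itemize}
\item the law of $m_N$ under $\E\la\cdot\ra$ is symmetric;
\item the free energy is at least $-2$;
\item the free energy restricted to $\{|m_N|\le\frac12\}$ is at most $-8$.
\end{itemize}
By Gaussian concentration, the last two imply that $\E\la\mathbf 1_{\{|m_N|\le1/2\}}\ra\to0$. By the first, $m_N$ then cannot converge to a constant, so the model is not pure by Lemma~\ref{l.exp}. Below, all couplings $g$ are independent standard Gaussians.

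(b) The Hamiltonian is $\beta(2N)^{-1/2}\sum_{i,j}g_{ij}(\sigma_{1i}\sigma_{2j}-\sigma_{2i}\sigma_{1j})$. Let $h(\tau)=\tau_1\tau_2$, so that the self-overlap has determinant $1-m_N^2$. Flipping the second row gives the symmetry. On $\{m_N=1\}$, which has $P_N$-measure $2^{-N}$, the Hamiltonian and the correction vanish. So the free energy is at least $-\log2$. Bounding the Hamiltonian by its maximum, we see that the restricted free energy is at most $\beta\sqrt{2\log4}-3\beta^2/8\le-8$.

(c) Let $n$ be a power of $2$, and let $e_0,\dots,e_{n-1}\in\{-1,1\}^n$ be the rows of a Hadamard matrix, so that $e_s\cdot e_t=n\mathbf 1_{\{s=t\}}$. Set $D=2n$ and
\[
\xi(a)=\frac1{n^2}\Big(\sum_{k\le n}a_{kk}\Big)\Big(\sum_{k>n}a_{kk}\Big).
\]
Let $P_1$ be uniform on the vectors $(e_s,e_t)$ for which exactly one of $s,t$ is $0$. Let $h=1$ if $s=0$, and $h=-1$ if $t=0$. Exchanging the two halves of every spin gives the symmetry. Writing $\sigma_i=(e_{s_i},e_{t_i})$, we can realize the Hamiltonian as
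\[
\frac\beta{\sqrt N}\sum_{i,j=1}^Ng_{ij}(s_i,t_j).
\]

On $\{m_N=1\}$, every $s_i$ is $0$, and the variables $t_j$ feel independent fields. The free energy is therefore at least
\[
-\log2+\E\log\Big(\frac1{n-1}\sum_{t=1}^{n-1}e^{\beta Z_t-\beta^2/2}\Big),
\]
where the $Z_t$ are independent standard Gaussians. As $n\to\infty$, the logarithm tends to $0$ almost surely. It is bounded below by the average of the $\beta Z_t-\beta^2/2$, which is uniformly integrable. So the display is at least $-2$ for large $n$, and we fix such an $n$.

For the restricted free energy, we use Jensen's inequality to average the partition function over all couplings except the $g_{ij}(0,0)$. The exponent becomes
\[
\frac\beta{\sqrt N}\sum_{i:\,s_i=0}\ \sum_{j:\,t_j=0}g_{ij}(0,0)-\frac{N\beta^2}8(1-m_N^2).
\]
The first term depends on $\sigma$ only through the set $\{i:s_i=0\}$, and its variance is at most $N\beta^2/4$. Its expected maximum is thus at most $N\beta$. The restricted free energy is at most $\beta-3\beta^2/32=-8$.
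\end{proof}

\appendix

\section{Convergence of \texorpdfstring{$m_N$}{the order parameter}}

We say that $m_N$ \emph{converges exponentially fast} to $m$ if, for every $\eps>0$, there is $c>0$ such that $\E\la\mathbf 1_{\{|m_N-m|>\eps\}}\ra\le e^{-cN}$ for all large $N$. The following is the disordered version of a classical equivalence \cite{Ellis}; compare \cite[Proposition~A.1]{Chen}.

\begin{lemma}\label{l.exp}
The function $F^h$ is differentiable at $0$ with gradient $m$ if and only if $m_N$ converges exponentially fast to $m$.
\end{lemma}

\begin{proof}
Let $L_N(x)=\frac1N\log\la e^{Nx\cdot(m_N-m)}\ra$. Its expectation converges to the convex function $L(x)=F^h(x)-F^h(0)-x\cdot m$. By Gaussian concentration, $L_N(x)$ deviates from its mean by a fixed amount with exponentially small probability.

Suppose that $L(x)=o(|x|)$. Given a unit vector $e$ and $\eps>0$, choose $r>0$ with $L(re)\le r\eps/4$. Markov's inequality gives
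\[
\la\mathbf 1_{\{e\cdot(m_N-m)>\eps\}}\ra\le e^{N(L_N(re)-r\eps)}.
\]
For large $N$, this is at most $e^{-Nr\eps/2}$ outside an event of exponentially small probability. Taking for $e$ the coordinate vectors and their opposites gives exponential convergence.

Conversely, assume exponential convergence, and fix $\eps$ and the corresponding $c$. Let $C$ be a bound on $|m_N-m|$. By Jensen's inequality, for large $N$,
\[
\E L_N(x)\le\frac1N\log\big(e^{N\eps|x|}+e^{N(C|x|-c)}\big).
\]
Hence $L(x)\le\eps|x|$ when $C|x|\le c$. Convexity and $L(0)=0$ give $L(x)\ge-L(-x)$, so $L(x)=o(|x|)$.
\end{proof}

\end{document}
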